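# Tolerance Thresholds for Solving Regularized Variational Inequalities with Arbitrarily Perturbed Operators

Claude

*Autonomous unpublished manuscript*

## Abstract

Let a monotone $L$-Lipschitz operator $A$ in a separable Hilbert space be known only through an arbitrary operator $A_h$ with $\|A_hx-Ax\|\le h$. The regularized inequality $\langle A_hx+\alpha x-y_\delta,x-z\rangle\ge-\varepsilon\|x-z\|$, $\forall x\in D$, has a solution as soon as $\varepsilon\ge h$. We ask for which $\varepsilon$ a solution can be found from finitely many values of $A_h$, given a bound on the initial residual and counting only evaluations. For $\varepsilon<2h$ this is impossible in the worst case. For $2h<\varepsilon<3h$, and $L/\alpha$ large enough in terms of $\varepsilon/h$, deterministic methods need $e^{\Theta(n)}$ evaluations in dimension $n$ and fail in infinite dimension, even for gradients of convex functions. In the same range, a randomized method with any prescribed positive failure probability needs a number of evaluations independent of the dimension. For $\varepsilon\ge3h$ a dimension-free bound holds for a deterministic method.

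## Keywords

Variational Inequality, Regularization Method, Monotone Operator, Perturbed Operator, Oracle Complexity, Randomized Method

## 1. Introduction

We consider the variational inequality

$$\langle Az-y_0,x-z\rangle\ge f(z)-f(x),\quad\forall x\in D. \tag{1}$$

Here $D$ is a closed convex subset of a real separable Hilbert space $H\ne\{0\}$, and $A:D\to H$ is monotone and $L$-Lipschitz, $L>0$. The function $f:H\to(-\infty,+\infty]$ is convex, lower semicontinuous and finite somewhere on $D$. The available data are an approximation $y_\delta$ of $y_0$ and an operator $A_h$, possibly non-monotone and discontinuous, such that

$$\|A_hx-Ax\|\le h,\quad\forall x\in D. \tag{2}$$

For $\alpha,h,\varepsilon>0$ there are two regularized forms of (1):

$$\langle A_hx+\alpha x-y_\delta,x-z\rangle\ge f(z)-f(x)-\varepsilon\|x-z\|,\quad\forall x\in D, \tag{3}$$

$$\langle A_hz+\alpha z-y_\delta,x-z\rangle\ge f(z)-f(x)-\varepsilon\|x-z\|,\quad\forall x\in D. \tag{4}$$

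Regularization of monotone inequalities goes back to Browder [2], and the tolerance $\varepsilon$ for arbitrary perturbations to Liskovets [3]; see also [4]. Kinh [1] studies both forms in reflexive spaces, with a weight $g$ which we take equal to $1$. That paper shows that both are solvable for $\varepsilon\ge h$, and that their solution sets can differ.

The solution exhibited in these existence proofs is the regularized solution for the unknown operator $A$. Moreover, (3) involves $A_h$ at every point of $D$, so a candidate cannot be checked directly. This raises the question studied here: *how large must $\varepsilon$ be for a solution of (3) to be found from finitely many values of $A_h$?*

We use the oracle model of Nemirovsky and Yudin [5]. Polyak [6], Devolder, Glineur and Nesterov [7], and Stonyakin et al. [8] estimate distances, function values or gaps under deterministic errors. Vasin et al. [9] treat monotone equations with small relative errors. Chen and Luo [10] make the residual small under unbiased random errors. Our question turns on the best constant $c$ in a residual bound $ch$ under arbitrary errors, which to our knowledge has not been determined.

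The table gives the worst-case number of evaluations for (3) as a function of $n=\dim H$. All other parameters, including a bound on the initial residual, are fixed. Randomized methods may fail with a fixed probability $p\in(0,1/2)$.

| Tolerance | Deterministic | Randomized |
|---|---|---|
| $h\le\varepsilon<2h$ | impossible (also for $\varepsilon=2h$) | impossible |
| $2h<\varepsilon<3h$, $L/\alpha$ large | $e^{\Theta(n)}$; impossible for $n=\infty$ | independent of $n$ |
| $\varepsilon\ge3h$ | independent of $n$ | independent of $n$ |

The middle row is the main result (Theorems 2.2, 3.1 and 3.3). By contrast, (4) has a deterministic dimension-free method for every $\varepsilon>h$. Thus two forms with the same existence condition have deterministic thresholds which differ by a factor of three.

Section 2 contains the lower bounds, which already hold for $D=H$ and $f=0$. Section 3 gives methods for general $D$ and $f$.

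## 2. Lower Bounds for the Regularized Variational Inequality

In this section $D=H$, $f=0$, $y_\delta=0$ and $\varepsilon\ge h$. We fix $\Gamma\ge2$ and call $a(x)=Ax+\alpha x$ the *residual*. We begin with the model and two known facts.

**Definition 2.1** A pair $(A,A_h)$ is *admissible* if $A$ is monotone and $L$-Lipschitz, (2) holds, and $\|a(0)\|\le\Gamma h$. A *method* knows everything except $A$ and $A_h$. It evaluates $A_h$ at no more than a prescribed number $N$ of adaptively chosen points and returns a point $z$. A deterministic method *solves* (3) if $z$ satisfies (3) for every admissible pair. A *randomized* method may also make random choices; the pair is fixed before these are made.

**Proposition 2.1** [15] If $\Phi:H\to\mathbb R$ is convex and continuous and $\lambda>0$, then $\Psi(x)=\min_y\{\Phi(y)+\|x-y\|^2/(2\lambda)\}$ is convex and has a $1/\lambda$-Lipschitz gradient. The vector $\nabla\Psi(x)$ is the unique $\xi$ with $\xi\in\partial\Phi(x-\lambda\xi)$.

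**Proposition 2.2** [16] If $v$ is uniformly distributed on the unit sphere of $\mathbb R^d$, $\|y\|\le1$ and $0<t<1/2$, then $\mathbb P(|\langle v,y\rangle|>t)\le2e^{-dt^2/2}$.

Wherever $a(x)\ne0$, put $A^\#x=Ax+h\,a(x)/\|a(x)\|$.

**Lemma 2.1** If $\|a(z)\|>\varepsilon-h$, there is a nonempty open set $O$ on which $a\neq0$ and

$$\langle A^\#x+\alpha x,x-z\rangle<-\varepsilon\|x-z\|. \tag{5}$$

Consequently, a deterministic method which solves (3) returns a point with $\|a(z)\|\le\varepsilon-h$ for every admissible pair.

**Proof.** For $x=z-ta(z)$ and $t\downarrow0$, the left side of (5) divided by $\|x-z\|$ tends to $-\|a(z)\|-h<-\varepsilon$. Continuity gives $O$.

Suppose that a method returns such a $z$. Take a continuous $\chi:H\to[0,1]$, supported in $O$, which vanishes at the evaluated points and equals $1$ somewhere. The operator $(1-\chi)A_h+\chi A^\#$ satisfies (2) and produces the same run. For these data $z$ violates (3). ∎

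**Theorem 2.1** 1) If $\varepsilon\le2h$, no deterministic method solves (3).

2) If $\varepsilon<2h$, every randomized method fails with probability at least $1/2$ on some admissible pair.

**Proof.** 1) Consider data $B=\frac L2I+Q$, where $\operatorname{Lip}Q<L/2$ and $\sup\|Q\|<h$. Every such $B$ is monotone and $L$-Lipschitz. List the evaluated points, followed by the output.

If the list contains a zero of $B+\alpha I$, let $x_i$ be its first occurrence. Add to $Q$ a small Lipschitz map which vanishes at $x_1,\dots,x_{i-1}$ but not at $x_i$. The new run has the same first $i$ points, and none is a zero. After at most $N+1$ changes, the output satisfies $b=Bz+\alpha z\ne0$.

The pair $A=B+hb/\|b\|$, $A_h=B$ is admissible and has $\|a(z)\|>h\ge\varepsilon-h$. Apply Lemma 2.1.

2) Run the method on $B=\frac L2I$. Only countably many points are evaluated with positive probability, so some countable dense set $X$ is almost surely never evaluated.

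Let $A^\pm=B\pm he$, where $\|e\|=1$. The two residuals differ by $2he$. Hence for one sign the output has $\|a(z)\|\ge h>\varepsilon-h$ with probability at least $1/2$. For that sign put $A_h=A^\#$ on $X\cap\{a\ne0\}$, and $A_h=B$ elsewhere. Almost surely the run is unchanged. Since $X$ meets the set $O$ of Lemma 2.1, every such output violates (3). ∎

We now turn to the range $\varepsilon<3h$. Put $K=10^5$. For a Hilbert space $E$, let $\mathcal R(E)$ be the set of $K$-Lipschitz maps $R:E\to E$ such that $\|R\|\le1$ and $R(x)=x/\|x\|$ for $\|x\|\ge1$.

The next lemma is known in substance. Part 1 is the Lipschitz retraction of Nowak [11] and Benyamini and Sternfeld [12]. Part 2 is the hidden path argument of Hirsch, Papadimitriou and Vavasis [13], carried over to the Euclidean norm by Rubinstein [14]. We prove the form that we need.

**Lemma 2.2** 1) If $\dim E=\infty$, some $R\in\mathcal R(E)$ has $\|R\|\equiv1$.

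2) If $\dim E=d$ and $10N<e^{d/7200}$, one can answer $N$ successive queries $x\in E$ by unit vectors so that all the answers are values of a single $R\in\mathcal R(E)$.

**Proof.** Let $v_0,v_1,\dots$ be a finite or infinite sequence of unit vectors with $|\langle v_i,v_j\rangle|\le1/20$ for $i\ne j$. Let $\gamma$ be the piecewise linear curve with $\gamma(i)=v_i$, continued by constants beyond its ends. It is $2$-Lipschitz. Put $\rho(x)=40\operatorname{dist}(x,\gamma(\mathbb R))$.

If $\rho(x)<4$, then $x$ lies in an open ball of radius $1/10$ centred on an edge $[v_j,v_{j+1}]$. Throughout this ball,

$$\langle x,v_i\rangle\le\tfrac3{20}\quad(i\ne j,j+1),\qquad\max_{i=j,j+1}\langle x,v_i\rangle\ge\tfrac7{20}. \tag{6}$$

Put $t_i=(\langle x,v_i\rangle-\frac14)_+$ and $s(x)=\sum it_i/\sum t_i$. On the ball, $s=j+t_{j+1}/(t_j+t_{j+1})$ and the denominator is at least $1/10$. So $s$ is $10$-Lipschitz there, with values in $[j,j+1]$. Define

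$$F(x)=\begin{cases}\gamma(s+3),&\rho\le1,\\ \gamma(s+9-6\rho),&1\le\rho\le2,\\ (3-\rho)\gamma(s-3)+(\rho-2)v_0,&2\le\rho\le3,\\ v_0,&\rho\ge3.\end{cases}$$

Then $\|F\|\le1$, and $F$ is locally, hence globally, $600$-Lipschitz. We claim that

$$\|x-F(x)\|\ge1/40, \tag{7}$$

provided that $v_{j+4}$ exists in the case $\rho(x)<1$.

This is clear if $\rho(x)\ge1$ and $F(x)$ lies on the curve. Otherwise either $\rho<1$, or $2<\rho<3$ and $s>3$. In both cases $F(x)$ is a convex combination of vertices other than $v_j,v_{j+1}$. By (6), $\langle x-F(x),v_i\rangle\ge3/10$ for $i=j$ or $i=j+1$, which proves (7).

Let $\Pi$ be the projection onto the unit ball, let $\chi(x)=\min\{1,(3-3\|x\|)_+\}$, and set

$$R(x)=\Pi\big(40[3x-\chi(x)F(3x)]\big).$$

Then $R\in\mathcal R(E)$. Also $\|R(x)\|=1$ if $\|3x\|\ge2$ or if (7) holds at $3x$. An infinite orthonormal sequence gives part 1.

For part 2, start with any $v_0$. Queries with $\|x\|\ge1$ are answered by $x/\|x\|$. Suppose that $v_0,\dots,v_M$ have been chosen and a query with $\|x\|<1$ arrives. Append four vertices. Choose each to have inner product of modulus at most $1/20$ with all preceding vertices, and with $3x'$ for all queries $x'$ in the open unit ball so far, including $x$. These are at most $5N$ conditions, so Proposition 2.2 with $t=1/60$ allows the choice.

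By (6), any edge $[v_j,v_{j+1}]$ of the final curve at distance less than $1/10$ from $3x$ has $j\le M$. Hence $F(3x)$ is determined by $v_0,\dots,v_{M+4}$, and (7) holds at $3x$. We answer $R(x)$. ∎

A single map $R$ gives data of norm one. To force a true value of norm two, we combine many such maps at widely separated scales.

Let $H=H_1\oplus\dots\oplus H_m$ be an orthogonal decomposition, write $x=\sum x_k$, and take $R_k\in\mathcal R(H_k)$. For $r_1>0$ put

$$q=\frac1{11Km},\qquad r_k=r_1q^{k-1},\qquad u_k(x)=R_k(x_k/r_k),\qquad B(x)=\frac1{\sqrt m}\sum_{k=1}^mu_k(x). \tag{8}$$

**Lemma 2.3** For every $z\in H$ there is a convex function $\Psi$ with $15K/r_m$-Lipschitz gradient such that

$$\nabla\Psi(z)=2B(z),\qquad\|\nabla\Psi(x)-B(x)\|\le1+\frac7{\sqrt m},\quad\forall x\in H.$$

**Proof.** Define the convex functions

$$\ell_k(x)=2\langle u_k(z),x_k\rangle+5r_k,\qquad\psi_k(x)=2\max\{\|x_k\|,r_k\}+\frac{\|x-z\|}m,$$

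$$\Phi=\frac1{\sqrt m}\sum_{k=1}^m\max\{\ell_k,\psi_k\}.$$

If $\|z_k\|\ge r_k$, then $\ell_k(z)-\psi_k(z)=5r_k$. Otherwise this difference is at least $r_k$. Since $\ell_k-\psi_k$ is $5$-Lipschitz, $\Phi$ is affine with gradient $2B(z)$ on the ball $\|x-z\|<r_m/5$.

On the other hand, $\ell_k(x)-\psi_k(x)\le5r_k-\|x-z\|/m$. Therefore

$$\ell_k(x)\ge\psi_k(x)\ \Longrightarrow\ \|x-z\|\le5mr_k. \tag{9}$$

Every subgradient of $x\mapsto\max\{\|x_k\|,r_k\}$ at $x$ has the form $\sigma_ku_k(x)$ with $\sigma_k\in[0,1]$. By the rules for sums and maxima, every $\xi\in\partial\Phi(x)$ satisfies

$$\sqrt m\,\xi=2\sum_k\big[\theta_ku_k(z)+(1-\theta_k)\sigma_ku_k(x)\big]+w.$$

Here $\|w\|\le1$, $\theta_k\in[0,1]$, and $\theta_k>0$ only if $\ell_k(x)\ge\psi_k(x)$. In particular $\|\xi\|\le3$.

With $\nu_k=2\theta_k+2(1-\theta_k)\sigma_k-1\in[-1,1]$, we obtain

$$\sqrt m\,(\xi-B(x))=\sum_k\nu_ku_k(x)+2\sum_k\theta_k\big(u_k(z)-u_k(x)\big)+w. \tag{10}$$

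The first sum has norm at most $\sqrt m$ by orthogonality. For the second, let $j$ be the largest index with $\theta_j>0$, if there is one. Its term contributes at most $4$. By (9), the terms with $k<j$ contribute at most

$$\sum_{k<j}2K\,\frac{5mr_j}{r_k}\le\frac{10Kmq}{1-q}\le1.$$

Thus $\|\xi-B(x)\|\le1+6/\sqrt m$.

Apply Proposition 2.1 with $\lambda=r_m/(15K)$. The point $z-2\lambda B(z)$ lies in the ball where $\Phi$ is affine, so $\nabla\Psi(z)=2B(z)$. For any $x$ we have $\nabla\Psi(x)\in\partial\Phi(x')$ with $\|x-x'\|\le3\lambda$. Since $B$ is $K/(r_m\sqrt m)$-Lipschitz, $\|B(x)-B(x')\|\le1/\sqrt m$. The asserted bound follows. ∎

**Theorem 2.2** Let $h\le\varepsilon<3h$. Let $m$ be an integer with $m>225/(3-\varepsilon/h)^2$, and suppose that $L/\alpha\ge(11Km)^m$.

1) If $\dim H=n$, every deterministic method which solves (3) has

$$N\ge\frac1{10}\exp\Big(\frac{\lfloor n/m\rfloor}{7200}\Big)-1.$$

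2) If $\dim H=\infty$, there is one Lipschitz operator $A_h$ with the following property: for every $z\in H$, some admissible pair $(A,A_h)$ has

$$\|Az+\alpha z\|\ge\Big(2-\frac{15}{\sqrt m}\Big)h. \tag{11}$$

In particular, no deterministic method solves (3).

Both statements remain true if $A$ is required to be the gradient of a convex function and $A_h$ to be continuous.

**Proof.** In (8) take $r_1=h/(2\alpha)$. Put $h'=h/(1+7/\sqrt m)$ and $A_h=h'B$. Given $z$, let $A=h'\nabla\Psi$, with $\Psi$ from Lemma 2.3. Then (2) holds, $\|A0\|\le2h$, and

$$\operatorname{Lip}A\le30K\alpha(11Km)^{m-1}\le L.$$

So the pair is admissible.

We have $\langle u_k(z),z_k\rangle\ge-r_k$ and $\sum r_k\le2r_1$. Hence, if $\|B(z)\|=1$,

$$\|Az+\alpha z\|\ge2h'+\alpha\langle z,B(z)\rangle\ge2h'-\frac h{\sqrt m}\ge\Big(2-\frac{15}{\sqrt m}\Big)h>\varepsilon-h. \tag{12}$$

For part 2, take all $H_k$ infinite-dimensional and $\|R_k\|\equiv1$. Then (12) holds for every $z$, and Lemma 2.1 applies.

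For part 1, take $\dim H_k\ge\lfloor n/m\rfloor$ and suppose that $N$ is below the stated bound. Answer the evaluations by using Lemma 2.2 in each $H_k$, and treat the output $z$ as one more query. We obtain maps $R_k$ consistent with the run and such that $\|B(z)\|=1$. Then (12) contradicts Lemma 2.1.

The last assertion holds because the modification in Lemma 2.1 preserves continuity. ∎

**Remark 2.1** Every solution of (3) satisfies $\|a(z)\|\le\varepsilon+h$: use (2), put $x=z-ta(z)$, and let $t\downarrow0$. So choosing any solution of (3) with $\varepsilon=h$ guarantees the residual $2h$. By (11), in infinite dimension no rule $A_h\mapsto z$ guarantees a smaller multiple of $h$ for all $L/\alpha$, even if it sees the whole of $A_h$. In this sense the scheme of [1] is optimal.

## 3. Methods for the General Variational Inequality

We return to general $D$, $f$ and $y_\delta$. Put $\lambda=\alpha/(L+\alpha)^2$ and

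$$Jw=\arg\min_{x\in D}\Big\{f(x)+\frac{\|x-w\|^2}{2\lambda}\Big\},\qquad G(w)=AJw+\alpha Jw-y_\delta+\frac{w-Jw}\lambda.$$

This is Robinson's normal map [17]. Define $G_h$ in the same way from $A_h$. One value of $G_h$ costs one evaluation, and $\|G_h-G\|\le h$.

The bound on the initial residual in Definition 2.1 now reads $\|G(0)\|\le\Gamma h$. In the setting of Section 2 we have $G=a$. Put

$$\mu=\alpha/4,\qquad\Lambda=2/\lambda,\qquad\kappa=\Lambda/\mu=8(1+L/\alpha)^2.$$

The first assertion of the next lemma is standard; compare Zhao and Li [18].

**Lemma 3.1** The map $G$ is $\mu$-strongly monotone and $\Lambda$-Lipschitz. If $\|G(w)\|\le\varepsilon-h$, then $Jw$ satisfies (3). If $\|G_h(w)\|\le\varepsilon$, then $Jw$ satisfies (4).

**Proof.** Write $w=z+\lambda v$ with $z=Jw$. Then

$$\langle v,x-z\rangle\le f(x)-f(z),\quad\forall x\in D. \tag{13}$$

For two points $w$, denote differences by $\Delta$. By (13), $\langle\Delta v,\Delta z\rangle\ge0$. Hence $\|\Delta z\|$ and $\lambda\|\Delta v\|$ are at most $\|\Delta w\|$, which gives the Lipschitz bound. Also

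$$\langle\Delta G,\Delta w\rangle\ge\alpha\|\Delta z\|^2-\lambda(L+\alpha)\|\Delta z\|\|\Delta v\|+\lambda\|\Delta v\|^2\ge\frac\alpha2\|\Delta z\|^2+\frac\lambda2\|\Delta v\|^2.$$

The right side is at least $\mu\|\Delta w\|^2$, because $\alpha\lambda\le1$.

By (2) and monotonicity, the left side of (3) is at least $\langle G(w)-v,x-z\rangle-h\|x-z\|$. The left side of (4) equals $\langle G_h(w)-v,x-z\rangle$. Now use (13). ∎

Recall that a strongly monotone Lipschitz map of a Hilbert space into itself has exactly one zero [15].

### 3.1. Deterministic Methods

**Theorem 3.1** Let $\dim H=n$ and $\varepsilon\ge(2+\eta)h$, where $0<\eta\le1$. Then a deterministic method solves (3) with at most $(1+2\kappa(\Gamma+2)/\eta)^n$ evaluations.

**Proof.** Put $r=\eta h/\Lambda$. Evaluate $G_h$ on a maximal $r$-separated subset of the ball $\|w\|\le(\Gamma+2)h/\mu$. Comparison of volumes gives the stated count.

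Combine these values by a partition of unity subordinate to the open balls of radius $r$ about the evaluated points. The result is a continuous map $\widetilde G$ on the ball with $\|\widetilde G-G\|\le(1+\eta)h$. On the boundary,

$$\langle\widetilde G(w),w\rangle\ge\|w\|\big(\mu\|w\|-\Gamma h-2h\big)=0.$$

By Brouwer's theorem $\widetilde G$ has a zero $w$. Then $\|G(w)\|\le\varepsilon-h$, and we return $Jw$. ∎

To remove the dimension we use a mean value iteration in the spirit of Mann [19], with harmonic weights. Let $0<\eta\le1$ and $\sigma=\eta/20$. Choose $T$ so that

$$S:=\sum_{j=1}^T\frac1j\ge\frac{\kappa(\Gamma+2)^2}{\sigma^2}.$$

Starting from $w_0=0$, put

$$b_t=G_h(w_{t-1}),\qquad w_t=\frac1S\sum_{s=1}^{t-1}\frac{w_s}{t-s}-\frac\sigma\Lambda b_t,\qquad t=1,\dots,T. \tag{14}$$

The analysis pairs a monotone map with a diagonally dominant matrix, an idea from stability theory (Zames and Falb [20], Willems and Brockett [21]). It also uses Hilbert's inequality [22]: the matrix with zero diagonal and off-diagonal entries $1/(t-s)$ has norm at most $\pi$.

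**Lemma 3.2** With $a_t=G(w_{t-1})$, we have

$$\frac1T\sum_{t=1}^T\big(\|a_t\|^2+\|b_t\|^2\big)\le(1+\eta)h^2. \tag{15}$$

**Proof.** On $H^T$ use the inner product $(u,v)=T^{-1}\sum\langle u_t,v_t\rangle$ and its norm $|\cdot|$. Put $Q^2=|a|^2+|b|^2$. We may assume $Q>h$.

Let $Z$ be the $T\times T$ lower shift matrix and $P=S^{-1}\sum_{j\ge1}Z^j/j$. Then (14) reads $(I-P)w=-(\sigma/\Lambda)b$. We have

$$\|P-P^\top\|\le\pi/S,\qquad\|(I-Z)P\|\le2/S,$$

where the second bound follows by summing the moduli of the coefficients.

Put $\tilde a_t=G(w_t)$. Strong monotonicity gives $\mu|w|\le|\tilde a|+\Gamma Q$. Therefore

$$|\tilde a-a|\le\Lambda|(I-Z)w|\le\frac{2\kappa}S\big(|\tilde a|+\Gamma Q\big)+2\sigma Q\le\sigma^2\big(|\tilde a-a|+Q\big)+2\sigma Q.$$

It follows that $|\tilde a-a|\le3\sigma Q$, $|\tilde a|\le2Q$ and $\mu|w|\le(\Gamma+2)Q$.

The symmetric matrix $M=I-(P+P^\top)/2$ has nonnegative row sums $c_t$. Their mean is $1/S$, since $\sum_{j<T}(T-j)/j=T(S-1)$. Moreover,

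$$T(\tilde a,Mw)=\sum_{s<t}\frac{\langle\tilde a_t-\tilde a_s,w_t-w_s\rangle}{2S(t-s)}+\sum_tc_t\langle\tilde a_t,w_t\rangle.$$

The first sum is nonnegative. In the second, $\langle\tilde a_t,w_t\rangle\ge\mu\|w_t\|^2-\Gamma Q\|w_t\|\ge-\Gamma^2Q^2/(4\mu)$. Since $I-P=M-(P-P^\top)/2$, we get

$$(\tilde a,b)\le\frac\Lambda\sigma\Big(\frac{\Gamma^2Q^2}{4\mu S}+\frac\pi{2S}|\tilde a||w|\Big)\le\frac\kappa{\sigma S}\Big(\frac{\Gamma^2}4+\pi(\Gamma+2)\Big)Q^2\le2\sigma Q^2.$$

Thus $(a,b)\le5\sigma Q^2$, and $h^2\ge|a-b|^2\ge(1-\eta/2)Q^2$. This implies (15). ∎

**Theorem 3.2** In each of the following cases a deterministic method succeeds with at most $\lceil\exp(400\kappa(\Gamma+2)^2/\eta^2)\rceil$ evaluations, whatever the dimension:

1) inequality (4), for $0<\eta\le1$ and $\varepsilon\ge\sqrt{1+\eta}\,h$;

2) inequality (3), for $\eta=1/(3\kappa^2)$ and $\varepsilon\ge(3-\eta)h$, in particular for $\varepsilon\ge3h$.

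**Proof.** Run (14) with the stated number as $T$. This is allowed because $S\ge\ln T$.

1) By (15), some $b_t$ has norm at most $\varepsilon$. Return $Jw_{t-1}$.

2) If some $\|b_t\|\le(1-\eta)h$, then $\|a_t\|\le\varepsilon-h$, and we return $Jw_{t-1}$. Otherwise (15) gives $|a|^2\le3\eta h^2$. Let $\bar w$ be the mean of $w_0,\dots,w_{T-1}$ and $w_*$ the zero of $G$. Then

$$\|G(\bar w)\|\le\Lambda\|\bar w-w_*\|\le\kappa|a|\le h\le\varepsilon-h,$$

and we return $J\bar w$. ∎

**Remark 3.1** For the unconstrained gradient problems of Theorem 2.2, polynomially many evaluations suffice. Let $G=\nabla\Psi$ and replace (14) by $w_t=w_{t-1}-\theta b_t/\Lambda$, with $\theta=\eta/3$. The descent inequality gives

$$\Psi(w_{t-1})-\Psi(w_t)\ge\frac\theta{2\Lambda}\Big[(1-\theta)\big(\|a_t\|^2+\|b_t\|^2\big)-h^2\Big].$$

Since $\Psi(0)-\min\Psi\le\Gamma^2h^2/(2\mu)$, inequality (15) holds for $T\ge9\kappa\Gamma^2/\eta^2$.

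### 3.2. Randomized Methods

In Theorem 2.2 the operator $A$ was chosen after the output. We now construct a distribution of outputs on which every operator consistent with the data has a small residual with high probability.

Let $0<\eta\le1$ and $r=\eta h/(2\Lambda)$. Let $(e_i)$ be the standard basis of $\ell_2$. Fix a dense sequence $(q_t)$ in $\ell_2$ with $q_t\in\operatorname{span}\{e_i:i<t\}$, repetitions being allowed.

Let $\mathcal G$ be the set of all $\mu$-strongly monotone, $\Lambda$-Lipschitz maps $F:\ell_2\to\ell_2$ with $\|F(0)\|\le\Gamma h$. It is convex. Under pointwise weak convergence it is compact and metrizable: the defining inequalities pass to weak limits, and the countably many bounded functions $F\mapsto\langle Fq_t,e_i\rangle$ determine the topology.

A *record* is a sequence $\beta=(\beta_1,\dots,\beta_T)$ with $\beta_t\in\operatorname{span}\{e_i:i\le t\}$ and $\|\beta_t\|\le1$. For $t\le T$ put

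$$E_t(\beta)=\big\{F\in\mathcal G:\ \langle Fq_t,\beta_s\rangle\ge\eta h\ \text{ for all } s\le T\text{ with }\|q_s-q_t\|\le r\big\}.$$

**Lemma 3.3** For every $p\in(0,1)$ there is $T$ such that each record $\beta$ of length $T$ admits a probability measure $\nu$ on $\{1,\dots,T\}$ with

$$\nu\{t:F\in E_t(\beta)\}\le p,\quad\forall F\in\mathcal G.$$

**Proof.** Suppose that for each $T$ some record $\beta^T$ admits no such measure. There are only finitely many sets $\{t:F\in E_t(\beta^T)\}$. By the minimax theorem for matrix games, there is a finitely supported probability measure $\pi_T$ on $\mathcal G$ with $\pi_T(E_t(\beta^T))>p$ for all $t\le T$.

Along a subsequence, $\pi_T$ converges weakly to a probability measure $\pi$, and $\beta_s^T\to\beta_s$ in norm for each $s$. Put

$$E_t=\big\{F\in\mathcal G:\ \langle Fq_t,\beta_s\rangle\ge\eta h\ \text{ for all } s\text{ with }\|q_s-q_t\|\le r\big\}.$$

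If we impose these conditions only for $s\le k$, and with $\eta h-1/k$ in place of $\eta h$, we get a closed set which eventually contains $E_t(\beta^T)$. Its $\pi$-measure is therefore at least $p$. These sets decrease to $E_t$ as $k\to\infty$, so $\pi(E_t)\ge p$.

Define the conditional means

$$F_tx=\frac1{\pi(E_t)}\int_{E_t}Fx\,d\pi(F).$$

All the defining inequalities survive averaging, so $F_t\in E_t$.

We next show that the zeros of all convex combinations of the $F_t$ lie in one norm compact set. Let $Q_k$ be the projection onto the coordinates beyond $k$, and put

$$\omega_k(x)=\frac1p\int_{\mathcal G}\|Q_kFx\|^2\,d\pi(F).$$

By dominated convergence, $\omega_k(x)\to0$ as $k\to\infty$. The set

$$\mathcal C=\{F\in\mathcal G:\ \|Q_kFx\|^2\le\omega_k(x)\text{ for all }k,x\}$$

is convex and compact, and contains every $F_t$ by Jensen's inequality. Because of the uniform tail bound, pointwise weak convergence in $\mathcal C$ implies pointwise norm convergence.

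The zero $z(F)$ of $F$ satisfies $\mu\|z(F')-z(F)\|\le\|F'z(F)\|$. Hence $F\mapsto z(F)$ is norm continuous on $\mathcal C$, and $z(\mathcal C)$ is norm compact.

Cover $z(\mathcal C)$ by finitely many open balls of radius $r/2$ with centres $q_t$, $t\in I$. Let $(\varphi_t)_{t\in I}$ be a subordinate partition of unity. By Brouwer's theorem, the map

$$\theta\mapsto\Big(\varphi_t\Big(z\Big(\sum_{i\in I}\theta_iF_i\Big)\Big)\Big)_{t\in I}$$

of the probability simplex into itself has a fixed point $\theta$. Let $z$ be the zero of $\sum\theta_tF_t$, and fix $s$ with $\theta_s>0$. Whenever $\theta_t>0$ we have $\|q_t-z\|<r/2$, and so $\|q_t-q_s\|<r$. Therefore

$$0=\sum_t\theta_t\langle F_tz,\beta_s\rangle\ge\eta h-\Lambda r/2>0,$$

a contradiction. ∎

**Theorem 3.3** Let $\varepsilon>2h$ and $0<p<1$. There is a number $T$, depending only on $\alpha,L,h,\varepsilon,\Gamma,p$, and a randomized method with $T$ evaluations whose output satisfies (3) with probability at least $1-p$ for every admissible pair. In particular, $T$ does not depend on $H$, $D$ or $f$.

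**Proof.** Put $\eta=\min\{1,\varepsilon/h-2\}$ and take $T$ from Lemma 3.3. By Lemma 3.1, it suffices to find $w$ with $\|G(w)\|\le(1+\eta)h$ with probability at least $1-p$.

We may assume that $\dim H=\infty$. Otherwise we work with $G\oplus\mu I$ and $G_h\oplus\mu I$ on $H\oplus\ell_2$, and keep the first component of the result.

For $t=1,\dots,T$, having chosen orthonormal vectors $\xi_1,\dots,\xi_{t-1}$, compute

$$w_t=\sum_{i<t}\langle q_t,e_i\rangle\xi_i,\qquad b_t=G_h(w_t).$$

Choose a unit vector $\xi_t$, orthogonal to its predecessors, with $b_t\in\operatorname{span}\{\xi_1,\dots,\xi_t\}$. Let $\beta_t$ be the coordinate vector of $b_t/\|b_t\|$, or $0$ if $b_t=0$. This produces a record $\beta$. Draw $t$ from the measure $\nu$ of Lemma 3.3 and take $w=w_t$.

To check the result, extend $e_i\mapsto\xi_i$ to a linear isometry $U:\ell_2\to H$. Then $F=U^*GU$ belongs to $\mathcal G$.

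Suppose that $\|G(w_t)\|>(1+\eta)h$, and let $s\le T$ satisfy $\|q_s-q_t\|\le r$. Then $\|G(w_t)-b_s\|\le(1+\eta/2)h$. Hence $b_s\ne0$ and

$$2\langle G(w_t),b_s\rangle\ge\eta h^2+\|b_s\|^2\ge2\eta h\|b_s\|.$$

This says that $\langle Fq_t,\beta_s\rangle\ge\eta h$. So $F\in E_t(\beta)$, and the indices $t$ with this property have $\nu$-measure at most $p$. ∎

**Remark 3.2** The proof of Theorem 3.3 gives no explicit value of $T$, and none of our bounds concerns arithmetic cost. The randomized case $\varepsilon=2h$ is not decided here. Theorem 3.2 shows that the ratio $L/\alpha$ in Theorem 2.2 must tend to infinity as $\varepsilon\uparrow3h$, but we have not determined the least possible rate.
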